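# The Gradient Cost of Not Knowing the Network in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that know the spectral gap $1/\chi$ of their network can minimize an average of smooth, strongly convex losses with $O(\sqrt\kappa\log(1/\varepsilon))$ gradient calls each, whatever the value of $\chi$. We prove that this is impossible when $\chi$ is unknown. Our results concern deterministic methods in Hilbert space whose guarantees do not depend on the number of agents. For fixed condition number $\kappa\ge16$, the best gradient complexity independent of $\chi$ is $\Theta(\varepsilon^{-2})$, however generous the bound on communication rounds. Suppose instead that the method keeps the $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds of tuned algorithms, and that $\ln(1/\varepsilon)\ge20\ln^2(\kappa\chi)$. Then the gradient complexity is $\Theta((\sqrt\kappa+\sqrt\chi)\log(1/\varepsilon))$ if $\varepsilon$ is not given in advance, and $\Theta(\sqrt\kappa(1+\log\chi/\log\kappa)\log(1/\varepsilon))$ if it is. The lower bounds allow unlimited messages, unique identifiers, and a global min-consensus over any finite alphabet in every round. The matching algorithms are anonymous and communicate only with neighbors, but they know the constants of the losses and use long messages.

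## 1 Introduction

Consider $m$ agents at the vertices of a fixed, connected graph, who seek the solution $x^\star$ of

$$\min_x\ f(x):=\frac1m\sum_{i=1}^m f_i(x).\tag{P}$$

Each $f_i$ is smooth and strongly convex, with condition number at most $\kappa$, and only agent $i$ can query it. The gossip matrix of the graph has spectral gap at least $1/\chi$. We count communication rounds and oracle calls per agent.

**Tuned methods:** Scaman et al. [1] established the standard lower bounds for (P). Kovalev et al. [2] attained them with $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds and $O(\sqrt\kappa\log(1/\varepsilon))$ calls; see also [3]. The second bound does not involve the network. It is obtained by spacing the calls about $\sqrt\chi$ rounds apart, which requires knowing $\chi$.

**Parameter-free methods:** Kuruzov, Scutari and Gasnikov [4] obtained linear convergence without knowing $\kappa$ or $\chi$. Their agents backtrack locally and coordinate through a global or a local min-consensus. The global version takes $O(\kappa\chi\log(1/\varepsilon))$ iterations. In a favorable regime it has the *separated* rate $O((\kappa+\chi)\log(1/\varepsilon))$. Later work treats composite losses [5] and removes the line search [6]. All these methods evaluate a gradient in every iteration, so their gradient counts grow with $\chi$.

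**Lower bounds:** The bounds of [1, 7] apply to algorithms that know the parameters, so they do not measure the cost of not knowing them. The same holds for recent bounds based on expanders [8]. Carmon and Hinder [9] quantify a price of adaptivity in centralized stochastic optimization. We know of no corresponding result for an unknown network.

**Open question and challenges:** Can the method of [4] be improved to the point where its gradient count no longer depends on the network? A negative answer faces three obstacles. A global min-consensus reaches everyone at once, which breaks the usual locality arguments. Identifiers break symmetry arguments. Finally, agents can share work, so an instance must force calls from a constant fraction of them.

**Major contributions:** We answer the question negatively and determine the cost. The table concerns deterministic methods with guarantees independent of $m$ and of the dimension. Here $\ell=\ln(1/\varepsilon)$ and $\kappa\ge16$, and the first three rows assume $\ell\ge20\ln^2(\kappa\chi)$.

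| $\chi$ | Requirement | Calls per agent |
|---|---|---|
| known | $O(\sqrt{\kappa\chi}\,\ell)$ rounds | $\Theta(\sqrt\kappa\,\ell)$ [1, 2] |
| unknown | same rounds, $\varepsilon$ given | $\Theta\big(\sqrt\kappa\,(1+\frac{\ln\chi}{\ln\kappa})\,\ell\big)$ (Theorem 8) |
| unknown | same rounds, for every $\varepsilon$ | $\Theta\big((\sqrt\kappa+\sqrt\chi)\,\ell\big)$ (Theorem 8) |
| unknown | any finite round bound; calls independent of $\chi$ | $\Theta(\varepsilon^{-2})$ for fixed $\kappa$ (Theorem 7) |

*1. Lower bounds.* They hold for quadratic losses on cubic graphs, in a model that contains both algorithms of [4]. The third row identifies an accelerated form of the separated rate as the limit for such methods.

*2. Matching algorithms.* They use neither identifiers nor global communication. Thus, when the constants of the losses are known, a global min-consensus does not improve the order of any of the three new bounds.

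### 1.1 Notation and paper organization

Bold capitals denote arrays $\mathbf X=(x_1,\dots,x_m)$. The mean of the entries is $\bar x$, and $\bar{\mathbf X}=(\bar x,\dots,\bar x)$. Similarly, $\mathbf X^\star=(x^\star,\dots,x^\star)$. We use the normalized inner product $\langle\mathbf X,\mathbf Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$ and write $\nabla F(\mathbf X)=(\nabla f_i(x_i))_i$. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

Sec. 2 fixes the model and Sec. 3 builds the hard instances. Sec. 4 states the results and Sec. 5 gives the algorithms. Proofs are in the appendix.

## 2 Problem Setup

As in [1], the variable lies in an infinite-dimensional separable Hilbert space. The upper bounds also hold in every finite dimension.

**Assumption 1.** *Each $f_i$ is $1$-strongly convex and $\kappa$-smooth, with $\kappa\ge16$, and $\|\nabla f_i(0)\|\le1$.*

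Hence $\|x^\star\|\le1$, and gradients have norm at most $\kappa+1$ on the unit ball. For $\chi\ge1$, a *$\chi$-instance* consists of such losses, a graph, and a symmetric stochastic matrix $W$ supported on the graph with $1-\lambda_2(W)\ge1/\chi$.

**Definition 2 (Algorithms).** *In a **basic** algorithm, all agents run the same deterministic program. Each knows $\kappa$ and the weights of its own links, which are numbered locally. In round $t$, an agent makes finitely many adaptive calls $x\mapsto(f_i(x),\nabla f_i(x))$, exchanges arbitrary messages with its neighbors, and outputs a point $x_i^t$.*

*In an **extended** algorithm, the agents also know $m$ and have distinct identifiers in $\{1,\dots,m\}$. In each round, every agent submits a symbol from a finite ordered alphabet and learns the smallest symbol submitted in the network. The alphabet may depend on $m$ and $t$.*

We take programs to be defined on all histories, since an agent can stay silent after a history that no run produces.

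Algorithm 3 of [4] is basic. Algorithm 1 of [4] is extended: by [4, Lemma 3], its backtracking can return only finitely many stepsizes at a given iteration.

**Definition 3 (Complexity).** *An algorithm has complexity $(T,Q)$ at $(\chi,\varepsilon)$ if the following holds on every $\chi$-instance, for every $m$ and all identifiers. There is a round $t\le T$ such that the error $\|\mathbf X^t-\mathbf X^\star\|$ is at most $\varepsilon$, and at most $mQ$ calls are made in rounds $1,\dots,t$.*

The lower bounds therefore apply to the best iterate and to the average number of calls. Our algorithms also keep the error below $\varepsilon$ in all later rounds.

## 3 Design of the Hard Instances

An algorithm that is fast on well-connected networks must make its calls early. We place it on a poorly connected network that looks well connected to most agents. Information then arrives from far away and moves the solution, so the work must be repeated. This happens at many scales.

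All graphs in this section are connected, simple, cubic, and properly edge-colored with three colors. The colors number the links. We take $W=I-\mathcal L/4$, where $\mathcal L$ is the Laplacian. Covering maps preserve colors.

**Definition 4 (Tower).** *A tower with horizons $T_0\le\dots\le T_{J-1}$ and density $\eta\le1/4$ consists of coverings $G_J\to\dots\to G_0$, with $J\ge1$, and sets $S_j\subset V(G_j)$ for $1\le j\le J$, such that:*

**(t1)** *$S_j$ contains exactly a fraction $\eta$ of every fiber of $G_j\to G_{j-1}$.*

**(t2)** *The **border** of $S_j$ contains at most a fraction $1/(8J)$ of $V(G_j)$. The border is the set of vertices within distance $T_{j-1}$ of both $S_j$ and its complement.*

**Twisted ladders:** For every $N=6\cdot2^k$ there is a cubic bipartite graph $H$ on $[N]=\{1,\dots,N\}$ whose second adjacency eigenvalue is at most $2\sqrt2$ [10]. Split it into three perfect matchings, viewed as involutions $\pi_0,\pi_1,\pi_2$. We also allow $N=1$, with identity maps.

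Fix powers of two $1=s_0<s_1<\dots<s_J$. The vertices of $G_j$ are

$$(z,\iota,h_1,\dots,h_j)\in\mathbb Z_{6s_j}\times\{0,1\}\times[N]^j .$$

A *rail* joins $(z,\iota,h)$ to $(z+1,\iota,h)$ and is colored by the parity of $z$. A *rung* has the third color and joins $(z,0,h)$ to $(z,1,h')$. Here $h'=h$, except that

$$h'_k=\pi_a(h_k)\quad\text{if}\quad z\equiv(2a+1)s_k\pmod{6s_k},\qquad 1\le k\le j,\quad a\in\{0,1,2\}.$$

At most one pair $(k,a)$ applies to each $z$. Forgetting $h_j$ and reducing $z$ modulo $6s_{j-1}$ gives a covering $G_j\to G_{j-1}$. For $N=1$ these graphs are prisms.

**Lemma 5.** *Let $C_0=24000$. The gossip matrix of $G_j$ has spectral gap at least $1/\chi_j$, where $\chi_j:=C_0s_j^2$. For nondecreasing horizons, the ladders form a tower in each of the following cases:*

*(i) $N=1$ and $s_j\ge\max\{4s_{j-1},6JT_{j-1}\}$ for all $j\ge1$. The density is $1/4$.*

*(ii) $N\ge(48J)^2$ and $T_{j-1}\le s_j\log_2N$ for all $j\ge1$. The density is $1/N$.*

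All three lower bounds come from the next statement.

**Proposition 6.** *Take a tower from Lemma 5 and an integer $K\ge1$. Set*

$$\beta=(J+1)^{-1/2},\qquad\zeta=\beta\eta\,\kappa^{-1/2}e^{-4K/\sqrt\kappa}.$$

*Suppose that, for each $j<J$, an extended algorithm reaches error $\zeta$ within $T_j$ rounds on every $\chi_j$-instance. Then there is a $\chi_J$-instance with quadratic losses on which, during the first $T_{J-1}$ rounds, the error stays above $\beta\eta/2$ and at least $mJK/9$ calls are made.*

*For a basic algorithm, the hypothesis is needed only on the graphs $G_j$, and the resulting instance lies on $G_J$.*

### 3.1 Discussion

**On the min-consensus:** A minimum is determined by one agent. We plant a bounded number of agents who attain it in every round, whatever the others hold. On a large network this makes the channel uninformative and barely moves $x^\star$.

**On the identifiers:** We pass to covers of large girth and average over the identifiers. Indistinguishability through coverings goes back to Angluin [11], and its use on graphs of large girth to Linial [12].

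**On shared work:** We use the resisting oracle of Nemirovski and Yudin [13] in the finite-sum form of Woodworth and Srebro [7], which gives each term of a hard chain to components that have not been queried recently. Here that choice must depend only on an agent's neighborhood, so that it can be carried up the tower.

## 4 Complexity Results

We first allow any finite number of rounds and ask for a gradient count that does not depend on the network.

**Theorem 7.** *Let $\varepsilon\le1/100$, and allow the algorithm to know $\varepsilon$.*

*(i) Suppose an extended algorithm has complexity $(T(\chi),Q)$ at $(\chi,\varepsilon)$ for every $\chi$, where $T(\chi)<\infty$ and $Q$ does not depend on $\chi$. Then $Q=\Omega(\varepsilon^{-2})$.*

*(ii) A basic algorithm achieves $Q=O(\kappa^3\varepsilon^{-2})$ and $T(\chi)=O\big((\kappa+\chi)^2\ln^2(\kappa/\varepsilon)\big)$.*

Next we require the round complexity of tuned methods. Write $\ell=\ln(1/\varepsilon)$, and call $(\chi,\varepsilon)$ *admissible* if $\ell\ge20\ln^2(\kappa\chi)$. For $A\ge1$, an algorithm is *$A$-fast at $\varepsilon$* if, whenever $(\chi,\varepsilon)$ is admissible, it reaches error $\varepsilon$ within $A\sqrt{\kappa\chi}\,\ell$ rounds on every $\chi$-instance.

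**Theorem 8.** *Suppose an extended algorithm has complexity $(T,Q)$, with $T<\infty$, at an admissible pair $(\chi,\varepsilon)$.*

*(i) If it is $A$-fast at $\varepsilon$, then*

$$Q=\Omega\Big(\sqrt\kappa\Big(1+\frac{\ln\chi}{\ln(A\kappa)}\Big)\ell\Big).$$

*(ii) If it is $A$-fast at every accuracy, then*

$$Q=\Omega\Big(\Big(\sqrt\kappa+\frac{\sqrt\chi}{A}\Big)\ell\Big).$$

*(iii) For an absolute constant $A$, basic algorithms attain both bounds at all admissible pairs, with $T\le A\sqrt{\kappa\chi}\,\ell$. The algorithm for (i) knows $\varepsilon$, and the one for (ii) does not.*

For fixed $\kappa$, part (ii) says that the number of calls is of the same order as the round budget. Multi-consensus between calls then saves only a constant factor in the worst case.

For extended algorithms, it is essential that the round bound be independent of $m$. With identifiers, agents can spend a number of rounds proportional to the diameter learning the graph, and then run a tuned method. Our hard networks for this class are accordingly very large. Basic algorithms do not have this option.

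**Corollary 8.1.** *For basic algorithms:*

*(i) Theorem 7(i) remains true if the guarantee is required only on prisms and the round bound depends arbitrarily on the graph.*

*(ii) Suppose that on the 12-agent prism $G_0$ the algorithm reaches error $e^{-u}$ within $A\sqrt\kappa\,u$ rounds, for all losses and all $u\ge1$. Let $(\chi,\varepsilon)$ be admissible, with $\chi\ge64C_0A^2\kappa$. Then, on some $\chi$-instance with $m\le\sqrt\chi\,\varepsilon^{-1/4}$, it makes $\Omega(\sqrt\chi\,\ell/A)$ calls per agent before reaching error $\varepsilon$.*

**Limitations:** The lower bounds do not cover randomized methods, or global *sums* such as the scalar average in [6, Algorithm 1]. We do not determine the dependence on $\kappa$ in Theorem 7. The upper bounds show tightness in the model of Definition 2, and make no attempt to limit message length or to adapt to $\kappa$.

## 5 From Lower Bounds to Algorithms

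**A network-independent number of calls:** Each agent keeps a quadratic lower model of its loss, updated as in MISO [14, 15]. It calls the oracle only when it cannot certify that the model is accurate at its current point. Define

$$l_{i,y}(x)=f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac14\|x-y\|^2 .$$

Define $u_{i,y}$ in the same way, with $\kappa/2$ in place of $1/4$. Then $l_{i,y}\le f_i\le u_{i,y}$.

> **Algorithm 1**
>
> **Data:** $\tau=\varepsilon^2/13$, $\gamma=1/(4\kappa)$, $\widehat W=(I+W)/2$. Start with $y_i=0$ and $\psi_i=l_{i,0}$. Write $\psi_i(x)=a_i+\frac14\|x-c_i\|^2$. For $k=0,1,\dots$:
>
> **(S.1)** Compute and output $\mathbf X=\widehat W^k\mathbf C$, using $k$ gossip rounds.
>
> **(S.2)** If $u_{i,y_i}(x_i)-\psi_i(x_i)>\tau$, agent $i$ calls its oracle at $x_i$. It then sets $y_i\leftarrow x_i$ and $\psi_i\leftarrow(1-\gamma)\psi_i+\gamma\,l_{i,x_i}$.

**Keeping the tuned round complexity:** We run a tuned solver with guesses $s=1,2,4,\dots$ for $\sqrt\chi$, and stop spending calls on guesses that visibly fail. This needs three tools.

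The first is the method of [3, Theorem 2 and Proposition 1], applied with the eigenvalue bounds $s^{-2}$ and $2$ for $I-W$. Call it $\mathtt{Solve}_s$. An iteration takes one call and $O(s)$ rounds. If $s^2\ge\chi$, then for any $1$-strongly convex, $\kappa$-smooth losses,

$$\|\mathbf X^k-\mathbf X^\star\|\le C\sqrt\kappa\,e^{-k/(C\sqrt\kappa)}\big(\|\mathbf X^0-\mathbf X^\star\|+\|\nabla F(\mathbf X^\star)\|\big),\tag{1}$$

where $C$ is an absolute constant.

The second is $P_s=p_s(W)$, where $p_s$ is the Chebyshev polynomial of degree $2s$ for the interval $[-1,1-s^{-2}]$, scaled so that $p_s(1)=1$. The matrix $P_s$ preserves means and is nonexpansive. If $s^2\ge\chi$, it contracts arrays of mean zero by a factor $1/e$.

The third is a way to assess a *candidate*, that is, an array $\mathbf Z$ with entries in the unit ball. Define

$$r(\mathbf Z)=\Big\|\frac1m\sum_i\nabla f_i(z_i)\Big\|+\kappa\|\mathbf Z-\bar{\mathbf Z}\| .$$

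Smoothness and strong convexity give

$$\|\bar z-x^\star\|\le r(\mathbf Z)\le2\kappa\|\mathbf Z-\mathbf X^\star\|.\tag{2}$$

**Lemma 9.** *There are an absolute constant $C_1$ and a basic procedure $\mathtt{Audit}(t)$ with the following properties. Given at most $t$ candidates and their gradients, it runs for $O(t)$ rounds and makes no calls. For each candidate, it gives agent $i$ a point $\hat z_i$ in the unit ball and a number $\hat r_i\ge0$.*

*If $\Lambda\ge\ln(\kappa\chi)$ and $t\ge C_1\sqrt\chi\,\Lambda$, then all but a fraction $e^{-\Lambda}$ of the agents satisfy, for every candidate,*

$$\|\hat z_i-\bar z\|\le e^{-\Lambda},\qquad|\hat r_i-r(\mathbf Z)|\le e^{-\Lambda}.$$

The algorithm runs one *thread* for each precision $\nu$ in a set $\mathcal P$:

- If $\varepsilon$ is given, $\mathcal P=\{\nu_0\}$ with $\nu_0=\ln(4/\varepsilon)$.
- Otherwise, $\mathcal P=\{2^p\nu_0:p\ge0\}$ with $\nu_0=20\ln^2\kappa$.

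Thread $\nu$ has a *stage* $(s,\nu)$ for each power of two $s\le e^\nu$. Let $B=\lfloor\frac14\log_2\kappa\rfloor$. The stages of each thread are grouped into *blocks* of $B$ consecutive stages.

> **Algorithm 2**
>
> **Data:** a large absolute constant $C_2$; $k_\nu=\lceil C_2\sqrt\kappa\,\nu/B\rceil$; $t_q=\lceil C_2\sqrt\kappa\,2^q\nu_0\rceil$. For each thread, agent $i$ keeps a pair $(y_i,\rho_i)$, which is reset to $(0,1)$ at the start of every block.
>
> In phase $q=0,1,\dots$, all stages with $s\nu=2^q\nu_0$ run (S.1) and (S.2) in parallel. Then (S.3) is run.
>
> **(S.1) Admission.** Agent $i$ admits $(s,\nu)$ if the following holds for every stage $(s,\nu')$ with $\nu'<\nu$: the latest review gave $\hat r_i\le2e^{-\nu'}$ for some candidate from a stage $(s',\nu')$ with $s'\le s$.
>
> **(S.2) Epochs.** Repeat $B$ times:
>
> 1. Agent $i$ is *active* if it admitted the stage, $\rho_i>e^{-\nu}$, and every earlier epoch of this stage multiplied $\rho_i$ by at most $e^{-\nu/B}$. Set $\tilde f_i=f_i$ if it is active, and $\tilde f_i=\frac12\|\cdot\|^2$ otherwise.
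> 2. Compute $\mathbf D=(I-P_s^{k_\nu})\nabla\tilde F(\mathbf Y)$.
> 3. Run $k_\nu$ iterations of $\mathtt{Solve}_s$ from $\mathbf Y$ on the losses $\tilde f_i-\langle d_i,\cdot\rangle$. Project the entries onto the unit ball to get a candidate $\mathbf Z$.
> 4. Every agent evaluates $\nabla f_i(z_i)$ and runs $\mathtt{Audit}(sk_\nu)$ on $\mathbf Z$. If $\hat r_i<\rho_i$, it sets $(y_i,\rho_i)\leftarrow(\hat z_i,\hat r_i)$.
>
> **(S.3) Review.** Run $\mathtt{Audit}(t_q)$ on all candidates produced so far. Until the next review ends, agent $i$ outputs the $\hat z_i$ with the smallest $\hat r_i$.

There are at most $B(q+1)^2\le t_q$ candidates in review $q$, as Lemma 9 requires.

# Appendix

## A Proof of Lemma 5

**Spectral gap.** View a function $u$ on $G_j$ as a family of vectors $u_{z,\iota}\in\mathbb R^{[N]^j}$. Norms in this appendix are unnormalized. The Laplacian form is

$$\mathcal E(u)=\sum_{z,\iota}\|u_{z,\iota}-u_{z+1,\iota}\|^2+\sum_z\|u_{z,0}-\Pi_zu_{z,1}\|^2,$$

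where $\Pi_z$ is the permutation of the rung at $z$.

Let $U_0$ be the constant functions on $[N]^j$. For $k\ge1$, let $U_k$ consist of the functions of $h_1,\dots,h_k$ that have mean zero in $h_k$. These spaces form an orthogonal decomposition preserved by every $\Pi_z$. It therefore suffices to treat a mean-zero $u$ whose vectors all lie in one $U_k$.

Rungs at odd $z$ are untwisted. Any two pairs $(z,\iota)$ are thus joined by a path of at most $6s_j$ rails and untwisted rungs. By Cauchy–Schwarz, any two vectors $u_{z,\iota}$ differ by at most $\omega:=(6s_j\mathcal E(u))^{1/2}$.

Let $w$ be one of these vectors. If $k=0$, the vectors sum to zero, so $\|w\|\le\omega$. If $k\ge1$, the rung at $z=(2a+1)s_k$ gives $\|w-\pi_aw\|\le3\omega$, where $\pi_a$ acts on $h_k$. The eigenvalue bound for $H$ then yields

$$\tfrac13\|w\|^2\le2(3-2\sqrt2)\|w\|^2\le\sum_a\|w-\pi_aw\|^2\le27\omega^2 .$$

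In both cases $\|u\|^2\le12s_j\cdot81\omega^2=5832s_j^2\,\mathcal E(u)$. Since $W=I-\mathcal L/4$, its gap is at least $1/(C_0s_j^2)$.

**Case (i).** Take $S_j=\{0\le z<3s_j/2\}$. The length of this arc is a multiple of $6s_{j-1}$, which gives (t1). The border has density at most $4T_{j-1}/(6s_j)\le1/(8J)$.

**Case (ii).** Take $S_j=\{h_j=1\}$, which satisfies (t1). The positions where $h_j$ can change are $2s_j$ apart, and each applies a single involution. A walk of length $T_{j-1}$ therefore moves $h_j$ by distance at most $1+T_{j-1}/(2s_j)\le1+\frac12\log_2N$ in $H$. A ball of that radius has at most $6\sqrt N$ vertices. So the border has density at most $6/\sqrt N\le1/(8J)$. □

## B Proof of Proposition 6

Let $\mathcal A$ be the algorithm. Put $T=T_{J-1}$ and $R=(JK+1)T$. Let $n(R)$ be the size of a ball of radius $R$ in the cubic tree, and put $g=T\,n(R)$.

We use two facts about a random lift of a fixed connected cubic graph, as the order of the lift tends to infinity. First, with probability tending to one, its new adjacency eigenvalues are at most $2\sqrt2+o(1)$ [16]. Second, its counts of short cycles converge jointly to independent Poisson variables [17, Sec. 5]. Its girth therefore exceeds $g$ with probability bounded away from zero.

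Now $2\sqrt2<3-\frac16$ and $\chi_j\ge24$. Hence, for every large multiple $m$ of $|V(G_J)|$, each $G_j$ has a cover $\widehat G_j$ with $m$ vertices, girth above $g$, and gap at least $1/\chi_j$.

Fix such an $m$. Below, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, at a rate depending only on $\kappa,J,K,T$. An *instance* has $m$ agents, quadratic losses, and a cubic colored graph of girth above $g$.

### B.1 Removing the min-consensus

**Lemma 10.** *There is an algorithm $\mathcal A'$ without min-consensus such that every instance $I$ has a modification $I'$, on the same graph, with two properties. The minimizers of $I$ and $I'$ differ by $o(1)$. All but a fraction $o(1)$ of the agents make the same calls and outputs in the first $T$ rounds under $\mathcal A'$ on $I$ as under $\mathcal A$ on $I'$.*

*Proof.* A *patch* is a properly edge-colored forest whose vertices carry losses and distinct identifiers. We construct patches $\emptyset=\Phi_0\subset\dots\subset\Phi_T$, with $|\Phi_t|\le t\,n(R)$, and symbols $\sigma_1,\dots,\sigma_T$. Each $\Phi_t$ occurs in some instance, and the first $t$ minima are $\sigma_1,\dots,\sigma_t$ on every instance containing it.

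Given $\Phi_{t-1}$, let $\sigma_t$ be the smallest symbol submitted in round $t$ by any agent in any instance containing $\Phi_{t-1}$. It exists because the alphabet is finite. Choose an instance and an agent attaining it, and add that agent's ball of radius $T$ to the patch. The union has at most $g$ vertices, so it is a forest.

In any instance containing $\Phi_t$, the chosen agent has the same ball and receives the same earlier minima. It therefore submits $\sigma_t$. By the choice of $\sigma_t$, no agent submits less.

Let $\mathcal A'$ be $\mathcal A$ with the symbols $\sigma_t$ written into its program. Given $I$, embed the trees of $\Phi_T$ by following colors from roots that are far apart. The girth bound makes this embedding injective. Overwrite the losses on its image, and swap identifiers to match the patch. This defines $I'$, on which $\mathcal A$ and $\mathcal A'$ agree for $T$ rounds.

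At most $2g$ agents were modified. Under $\mathcal A'$, only agents within distance $T$ of them are affected. By strong convexity, the minimizer moves by at most $2g(\kappa+1)/m$. □

### B.2 Forcing calls at every level

A *rule over $G_j$ of radius $r$* assigns a loss to an agent as a function of its image in $G_j$ and of the identifiers within distance $r$. These identifiers are indexed by the color sequences leading to them.

Apply a rule on any cover of $G_j$ with $m$ vertices and girth above $g$. Draw the identifiers and an agent uniformly at random, and run $\mathcal A'$. If $r+T\le R$, the agent's history in the first $T$ rounds is a function of its image and of the identifiers within distance $R$. The image is uniform. The identifiers form an independent, uniform, injective labeling of a fixed tree. Hence the law $\mathbb P$ of the image, loss and history has finite support and does not depend on the cover.

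Let $M_j$ be the minimum of $(j+1)K$ and the number of calls that the agent makes in the first $T_j$ rounds.

**Lemma 11.** *Let $0\le j<J$. Let $E$ be a finite-dimensional subspace, and let $b\in E$ satisfy $\|b\|^2\le1-(j+1)\beta^2$. There are a finite-dimensional subspace $U\perp E$ and a rule over $G_j$, of radius at most $(j+1)KT$, such that:*

*(a) Every assigned loss has the form $\frac12\|x\|^2-\langle b,x\rangle+\phi(x)$. Here $\phi$ is a convex quadratic that depends only on the projection of $x$ onto $U$, with $\nabla^2\phi\preceq\frac34\kappa I$ and $\|\nabla\phi(0)\|^2\le(j+1)\beta^2$.*

*(b) $\mathbb E M_j\ge(j+2)K/8$.*

Losses of the form (a) satisfy Assumption 1.

*Proof.* We use induction on $j$.

**Step 1: Gluing.** Let $j\ge1$. Take the rule $\mathsf R^-$ of level $j-1$ for $(E,b)$, with subspace $U^-$. Choose a unit vector $v_0$ orthogonal to $E$, to $U^-$, and to every query and output that can occur under $\mathsf R^-$ in the first $T$ rounds. Then take the rule $\mathsf R^+$ of level $j-1$ for $(E+\mathbb Rv_0,\ b+\beta v_0)$, with subspace $U^+$.

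Define a rule over $G_j$ by using $\mathsf R^+$ on $S_j$ and $\mathsf R^-$ elsewhere. Through round $T_{j-1}$, an agent outside the border behaves as if its own rule were used everywhere. By (t1), conditioning on either side of $S_j$ leaves the image in $G_{j-1}$ uniform. Since $M_{j-1}\le jK$, condition (t2) gives

$$\mathbb EM_{j-1}\ge\frac{(j+1)K}8-\frac{jK}{8J}\ge\frac{jK}8.\tag{3}$$

Call an agent *clean* if its image lies outside both $S_j$ and the border. At least $5/8$ of the agents are clean. Their queries and outputs through round $T_{j-1}$ are orthogonal to $v_0$.

For $j=0$, choose any unit $v_0\perp E$, and give every agent the loss $\frac12\|x\|^2-\langle b+\beta v_0,x\rangle$. Declare all agents clean, and put $U^\pm=\{0\}$ and $T_{-1}=M_{-1}=0$.

**Step 2: Adding a chain.** The $a$-th call of an agent in round $t$ occupies *slot* $(t,a)$. Order the slots lexicographically, and let $(t,\infty)$ mark the end of round $t$. Set $\theta_0=(T_{j-1},\infty)$ and $c=\kappa/16$.

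We maintain the invariant that queries of clean agents in slots up to $\theta_r$ are orthogonal to $v_r$. It holds for $r=0$. For $r=1,\dots,K$, do the following, with probabilities computed under the current rule.

1. Let $\theta_r\le(T_j,\infty)$ be the first slot such that the agent makes a call in $(\theta_{r-1},\theta_r]$ with probability at least $1/4$. If there is none, set $\theta_r=(T_j,\infty)$ and say that the construction *stalls*.

2. Call an agent a *holder* if it is clean and makes no call strictly between $\theta_{r-1}$ and $\theta_r$. This event has probability $p_r\ge\frac58-\frac14>\frac13$.

3. Choose a unit vector $v_r$ orthogonal to $E,U^\pm,v_0,\dots,v_{r-1}$, and to every query and output that can occur in the first $T$ rounds.

4. Add $\frac{c}{2p_r}\langle v_{r-1}-v_r,x\rangle^2$ to the loss of every holder.

Each repetition increases the radius by at most $T$. The added terms have total Hessian at most $12c=\frac34\kappa$, on a subspace orthogonal to $U^\pm$. So (a) holds throughout, with $U$ spanned by $U^\pm$ and the vectors $v_r$.

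A holder's queries before $\theta_r$ all lie in slots up to $\theta_{r-1}$. They are orthogonal to both $v_{r-1}$ and $v_r$, so the new term has zero value and zero gradient at each of them. By induction over slots, no oracle answer before $\theta_r$ changes. Consequently, all queries and outputs up to and including $\theta_r$ are unchanged, and they remain orthogonal to $v_r$. This preserves the invariant, inequality (3), and the calls in the intervals already defined.

**Step 3: The construction does not stall.** Let $x^\circ$ minimize the expected loss under the final rule. The coordinates $\xi_r=\langle v_r,x\rangle$ separate from the others and contribute

$$\frac12\sum_{r=0}^K\xi_r^2+\frac c2\sum_{r=1}^K(\xi_{r-1}-\xi_r)^2-\beta\eta'\xi_0 .$$

Here $\eta'=\eta$ for $j\ge1$, and $\eta'=1$ for $j=0$. Define $\vartheta$ by $2\sinh(\vartheta/2)=c^{-1/2}$, so that $\vartheta\le4/\sqrt\kappa\le1$.

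The stationarity equations for $r\ge1$ give $\xi_r=\alpha\cosh((K+\frac12-r)\vartheta)$ for some $\alpha$. Summing all the equations gives $\sum_r\xi_r=\beta\eta'$. Therefore

$$\langle v_K,x^\circ\rangle\ge\alpha=\frac{\beta\eta'}{\sqrt c\,\sinh((K+1)\vartheta)}\ge2\beta\eta'\kappa^{-1/2}e^{-4K/\sqrt\kappa}\ge2\zeta.\tag{4}$$

Apply the rule on $\widehat G_j$. Each vector $\nabla f_i(x^\circ)$ has norm at most $\kappa+1$ and depends only on the identifiers within distance $R$. For two agents more than $2R$ apart, the joint law of these identifiers is within total variation $n(R)^2/m$ of the product law. Since $\mathbb E\nabla f(x^\circ)=0$, it follows that $\mathbb E\|\nabla f(x^\circ)\|^2=o(1)$. So some assignment of identifiers has $\|x^\star-x^\circ\|=o(1)$.

If the construction stalled, then $\theta_K=(T_j,\infty)$, and all outputs through round $T_j$ are orthogonal to $v_K$. By (4) and Lemma 10, $\mathcal A$ then has error at least $2\zeta-o(1)>\zeta$ throughout these rounds on some $\chi_j$-instance. This contradicts the hypothesis.

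Hence there are $K$ disjoint intervals after round $T_{j-1}$, each containing a call with probability at least $1/4$. Together with (3), this gives $\mathbb EM_j\ge jK/8+K/4$. □

### B.3 Conclusion

Perform Step 1 once more, with $j=J$, $E=\{0\}$ and $b=0$. This is allowed because $\beta^2=1-J\beta^2$. Apply the resulting rule on $\widehat G_J$.

By (3), some assignment of identifiers makes the average of $M_{J-1}$ at least $JK/8$. For every assignment, $\langle v_0,x^\star\rangle=\beta\eta$, while the outputs of clean agents through round $T$ are orthogonal to $v_0$. Lemma 10 now gives an instance on which $\mathcal A$ makes at least $JK/8-o(1)$ calls per agent and has error at least $\sqrt{5/8}\,\beta\eta-o(1)$ throughout. Taking $m$ large proves the claim.

For a basic algorithm, let the rules depend only on the image in $G_j$. Histories then depend only on that image, on every cover. The same proof works with $\widehat G_j=G_j$ and $\mathcal A'=\mathcal A$, and with no error terms. □

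## C Proofs of the Lower Bounds

**Theorem 7(i).** Restrict to losses with $\kappa=16$, and take $K=1$ and $J+1=\lfloor(16e\varepsilon)^{-2}\rfloor$. Choose horizons and scales alternately. First take $T_j\ge\max_{k\le j}T(C_0s_k^2)$, and then take $s_{j+1}$ as required by Lemma 5(i). We have

$$\varepsilon\le\frac{\beta}{16e}=\zeta\le\frac{\beta\eta}2 .$$

Proposition 6 gives $Q\ge J/9=\Omega(\varepsilon^{-2})$. Its statement for basic algorithms gives Corollary 8.1(i). □

**A baseline.** At every admissible pair, $Q=\Omega(\sqrt\kappa\,\ell)$. This is classical [13], and it also follows from Step 2 above. Apply that step, with $j=0$, $b=0$, $\beta=1$ and $K=\lfloor\sqrt\kappa\,\ell/8\rfloor$, directly to $\mathcal A$ on two agents with fixed identifiers and uniform weights. By (4), outputs up to $\theta_K$ have error above $\varepsilon$. So the construction cannot stall, and $K/4$ calls per agent precede the first accurate output.

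**Theorem 8(i).** Choose $N=6\cdot2^k$ in $(e^{\ell/4}/2,\,e^{\ell/4}]$, so that $\log_2N\ge\ell/4$. Let $\Gamma$ be the least power of two that is at least $4A\sqrt{C_0\kappa}$. If $\chi<C_0\Gamma^2$, the baseline proves both (i) and (ii).

Otherwise, let $J\ge1$ be maximal with $C_0\Gamma^{2J}\le\chi$. Set

$$s_j=\Gamma^j,\qquad T_j=\lfloor A\sqrt{C_0\kappa}\,s_j\ell\rfloor,\qquad K=\lfloor\sqrt\kappa\,\ell/8\rfloor .$$

Admissibility gives $\ell\ge55\ln(\kappa\chi)$. Since $J+1\le\chi$, it follows that $N\ge(48J)^2$. Also $T_{j-1}\le s_j\ell/4$, so Lemma 5(ii) applies. Finally,

$$\beta\eta/2\ge\zeta\ge(\kappa\chi)^{-1/2}e^{-3\ell/4}\ge\varepsilon .$$

Each pair $(\chi_j,\varepsilon)$ is admissible, so Proposition 6 gives $Q\ge JK/9$. By maximality of $J$, we have $\ln\chi=O(J\ln(A\kappa))$, and the bound follows. □

**Theorem 8(ii).** Keep $N$, assume $\chi\ge C_0\Gamma^2$, and take $J=1$. Let $s_1$ be the largest power of two with $C_0s_1^2\le\chi$. Set

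$$\ell'=\frac{s_1\ell}{4A\sqrt{C_0\kappa}}\ge\ell,\qquad T_0=\lfloor s_1\ell/4\rfloor,\qquad K=\lfloor\sqrt\kappa\,\ell'/8\rfloor .$$

The algorithm reaches error $e^{-\ell'}$ within $T_0$ rounds on every $C_0$-instance. Moreover, $\zeta\ge(2\kappa)^{-1/2}e^{-\ell/4-\ell'/2}\ge e^{-\ell'}$ and $\beta\eta/2\ge\varepsilon$. Proposition 6 gives $Q\ge K/9=\Omega(\sqrt\chi\,\ell/A)$. Combining this with the baseline proves (ii).

For Corollary 8.1(ii), repeat this argument with $\ell'=s_1\ell/(4A\sqrt\kappa)$. The condition on $\chi$ ensures $\ell'\ge\ell$. The graph $G_1$ has $12s_1N\le\sqrt\chi\,\varepsilon^{-1/4}$ vertices. □

## D Proof of Theorem 7(ii)

Throughout Algorithm 1,

$$f_i(x)-\psi_i(x)\ge\gamma\big(f_i(x)-l_{i,y_i}(x)\big)\ge\tfrac\gamma4\|x-y_i\|^2.\tag{5}$$

At the start of iteration $k$, define

$$\Psi_k=\bar a+\tfrac14\langle\mathbf C,(I-\widehat W^k)\mathbf C\rangle,\qquad\Delta_k=f(x^\star)-\Psi_k .$$

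Since $0\preceq\widehat W\preceq I$, we have $\Psi_k\le\bar a+\frac14\|\mathbf C-\bar{\mathbf C}\|^2$. Therefore

$$\Psi_k+\tfrac14\|\bar c-x^\star\|^2\le\frac1m\sum_i\psi_i(x^\star)\le f(x^\star).\tag{6}$$

Initially $a_i=f_i(0)-\|\nabla f_i(0)\|^2$, so $\Delta_0\le1$.

**Number of calls.** Let $g_i$ and $w_i$ be the value and gradient of $f_i-\psi_i$ at $x_i$. This function is nonnegative and $\kappa$-smooth, so $\|w_i\|^2\le2\kappa g_i$. A call changes $c_i$ by $-2\gamma w_i$, and it changes $a_i$ by

$$\gamma g_i+\gamma\langle w_i,c_i-x_i\rangle-\gamma^2\|w_i\|^2 .$$

Since $\mathbf C-\mathbf X=(I-\widehat W^k)\mathbf C$, the terms linear in $w_i$ cancel in $\Psi$. The quadratic part of $\Psi$ contributes a further nonnegative term, and increasing $k$ can only increase $\Psi$. Hence

$$\Psi_{k+1}-\Psi_k\ge\frac1m\sum_{i\text{ calls}}\big(\gamma g_i-\gamma^2\|w_i\|^2\big)\ge\frac\gamma{2m}\sum_{i\text{ calls}}g_i.\tag{7}$$

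By (5), a calling agent satisfies $\tau<g_i+\frac\kappa2\|x_i-y_i\|^2\le9\kappa^2g_i$. The total increase of $\Psi$ is at most one. So the entire run makes at most $1+72\kappa^3/\tau$ calls per agent.

**Accuracy.** By (6), the average of $(f_i-\psi_i)(x^\star)$ is at most $\Delta_k\le1$. Smoothness then gives

$$\big\|\nabla F(\mathbf X^\star)-\tfrac12(\mathbf X^\star-\mathbf C)\big\|^2\le2\kappa .$$

Thus $\|\mathbf C-\mathbf X^\star\|\le3\kappa$, and $\|\mathbf X-\bar{\mathbf C}\|\le e_k:=3\kappa e^{-k/(2\chi)}$.

Since $\nabla F(\mathbf X^\star)$ has mean zero, convexity gives $\frac1m\sum_if_i(x_i)\ge f(x^\star)-2\kappa e_k$. Also,

$$\frac1m\sum_i\psi_i(x_i)=\bar a+\tfrac14\|(I-\widehat W^k)\mathbf C\|^2\le\Psi_k .$$

So the average of the $g_i$ is at least $\Delta_k-2\kappa e_k$. Agents that do not call have $g_i\le\tau$. By (7),

$$\Delta_{k+1}\le\Delta_k-\tfrac\gamma2\,(\Delta_k-\tau-2\kappa e_k).$$

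After $O((\kappa+\chi)\ln(\kappa/\varepsilon))$ iterations, and from then on, $2\kappa e_k\le\tau$ and $\Delta_k\le3\tau$. By (6), the squared error is then at most $e_k^2+4\Delta_k\le\varepsilon^2$. Summing the rounds over these iterations completes the proof. □

## E Proof of Theorem 8(iii)

Let $s_*$ be the least power of two with $s_*^2\ge\chi$.

### E.1 Proof of Lemma 9

Let $v_i$ list the triples $(z_i,\|z_i\|^2,\nabla f_i(z_i))$ of all the candidates, so that $\|\mathbf V\|^2\le4\kappa^2t$. We estimate $\bar v$ by a variant of Lepski's method [18].

For powers of two $s\le t$, let $\Theta_s=P_s^{\lfloor t/s\rfloor}$. All arrays $\Theta_s\mathbf V$ and $\Theta_\sigma\Theta_s\mathbf V$ can be computed together in $4t$ rounds. Agent $i$ *accepts* $s$ if

$$\|(\Theta_s\mathbf V)_i-(\Theta_\sigma\Theta_s\mathbf V)_i\|\le e^{-t/(4s)}\quad\text{for every power of two }\sigma\le t .$$

Its estimate is $(\Theta_s\mathbf V)_i$ for the smallest accepted $s$, and zero if it accepts none.

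Put $\xi=e^{-t/(4s_*)}$. For $C_1\ge2$ we have $s_*\le t$. The arrays $\Theta_{s_*}\mathbf V$ and $\Theta_\sigma\Theta_{s_*}\mathbf V$ are then within $\xi^2\|\mathbf V\|$ of $\bar{\mathbf V}$. By Markov's inequality, their $i$-th entries are all within $\xi/2$ of $\bar v$, except for a fraction of agents at most

$$16\kappa^2t(2+\log_2t)\,\xi^2.\tag{8}$$

Every other agent accepts $s_*$, so it selects some $s\le s_*$. The filters commute, so the test with $\sigma=s_*$ shows that its estimate is within $2\xi$ of $\bar v$.

Let $\hat z_i$ be the estimate of $\bar z$, projected onto the unit ball. Define $\hat r_i$ by substituting the estimates into the formula for $r$. For this, use $\|\mathbf Z-\bar{\mathbf Z}\|^2=\frac1m\sum_i\|z_i\|^2-\|\bar z\|^2$ and take the positive part before the square root. Both errors are at most $2\xi+\kappa\sqrt{6\xi}$.

Write $t=u\sqrt\chi$. Then $u\ge C_1\Lambda$, $\xi\le e^{-u/8}$ and $\kappa\chi\le e^\Lambda$. For large $C_1$, both the error bound and (8) are at most $e^{-\Lambda}$. □

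### E.2 The correct guess succeeds

Take $C_2\ge8C_1$. At admissible pairs, every thread has $\nu\ge20\ln^2\kappa$. We will use $\nu/B\ge\ln\kappa$, $B2^B\le\sqrt\kappa$ and $k_\nu\ge8\nu$.

**Lemma 12.** *If stage $(s_*,\nu)$ exists, then by its end thread $\nu$ has produced a candidate with $r\le\frac32e^{-\nu}$.*

*Proof.* We use induction on $\nu$. Put $\delta=e^{-8\nu}$. Since $s_*\le e^\nu$, we have $8\nu\ge\ln(\kappa\chi)$.

Every audit in the block containing $s_*$ has budget $sk_\nu\ge C_2\sqrt\chi\,\nu$. So does the review preceding stage $(s_*,\nu)$, if there is one. Lemma 9 applies to all of these with $\Lambda=8\nu$. Call an agent *good* if they are all accurate to within $\delta$ at that agent. The other agents form a fraction $\varphi\le(B^2+1)\delta\le e^{-7\nu}$. By the induction hypothesis, every good agent admits the stage.

Let $\rho$ be the minimum of $1$ and the values of $r$ at the candidates produced so far in this block. Every good agent satisfies $|\rho_i-\rho|\le\delta$ and, by (2), $\|y_i-x^\star\|\le\rho+3\delta$. Suppose that $\rho>\frac32e^{-\nu}$ through the end of the stage. Then all good agents have $\rho_i>e^{-\nu}$ throughout, and they are active in the first epoch.

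Consider an epoch in which all good agents are active, and let $x'$ minimize $\sum_i\tilde f_i$. Then

$$\|x'-x^\star\|\le(\kappa+2)\varphi\le e^{-6\nu},\qquad\|\mathbf Y-\mathbf X'\|\le\rho+3\delta+2\sqrt\varphi+e^{-6\nu}\le2\rho .$$

The array $\mathbf D$ has mean zero, so the tilted losses have the same minimizer $x'$. Their gradient array at $\mathbf X'$ is

$$(I-P_{s_*}^{k_\nu})\big(\nabla\tilde F(\mathbf X')-\nabla\tilde F(\mathbf Y)\big)+P_{s_*}^{k_\nu}\nabla\tilde F(\mathbf X').$$

Its norm is at most $4\kappa\rho+(\kappa+1)\delta\le5\kappa\rho$. Since $\|x'\|\le1$, projection onto the unit ball does not increase the distance to $x'$. By (1) and (2), for large $C_2$,

$$r(\mathbf Z)\le2\kappa\Big(7C\kappa^{3/2}e^{-C_2\nu/(CB)}\rho+e^{-6\nu}\Big)\le\tfrac14e^{-\nu/B}\rho .$$

The new value of $\rho_i$ at a good agent is at most $\frac14e^{-\nu/B}\rho+\delta\le e^{-\nu/B}(\rho-\delta)$. So every good agent remains active. After $B$ epochs we get $\rho\le e^{-\nu}$, a contradiction. □

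### E.3 Rounds and calls

Let $\nu$ be the least element of $\mathcal P$ with $\nu\ge\ln(4/\varepsilon)$, and put $\delta=e^{-8\nu}$. By admissibility, $\nu=O(\ell)$ and stage $(s_*,\nu)$ exists. Define three phases:

- $q_*$ is the phase of stage $(s_*,\nu)$.
- $q_1$ is the first phase in which thread $\nu$ produces a candidate with $r\le3e^{-\nu}$.
- $q_2$ is the first phase with $t_q\ge8C_1\sqrt\chi\,\nu$.

Lemma 12 gives $q_1\le q_*$, and the definition of $t_q$ gives $q_2\le q_*$.

**Rounds.** Consider any review in phase $\max\{q_1,q_2\}$ or later. By Lemma 9 and (2), all but a fraction $\delta$ of its outputs are within $3e^{-\nu}+3\delta$ of $x^\star$. The rest are within distance $2$. So the error is at most $4e^{-\nu}\le\varepsilon$. Phase $q$ lasts $O(t_q)$ rounds, so this accuracy is reached within $O(t_{q_*})=O(\sqrt{\kappa\chi}\,\ell)$ rounds.

**Calls in one block.** Fix an agent and a block of a thread $\nu'$. Each active epoch either multiplies $\rho_i$ by at most $e^{-\nu'/B}$, or is the agent's last active epoch in its stage. The first case occurs at most $B$ times, because activity requires $\rho_i>e^{-\nu'}$. The second occurs at most once per stage. So the block costs at most

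$$2B(k_{\nu'}+1)+B^2=O(\sqrt\kappa\,\nu')$$

calls, whether or not the audits are accurate.

**Threads $\nu'\le\nu$.** Through phase $q_*$, thread $2^{-p}\nu$ uses guesses $s\le2^ps_*$. These occupy $O(1+p+\ln\chi/\ln\kappa)$ blocks. Summing over $p$ gives

$$O\Big(\sqrt\kappa\Big(1+\frac{\ln\chi}{\ln\kappa}\Big)\nu\Big)\tag{9}$$

calls. This proves the claim when $\varepsilon$ is given, since there is then only one thread.

**Threads $\nu'>\nu$.** Phase $q$ costs each agent $O(t_q)$ calls over all threads. So the phases through $q_2$ cost $O(t_{q_2})=O((\sqrt\kappa+\sqrt\chi)\nu)$.

Now consider a stage $(s,\nu')$ with $\nu'>\nu$, in a phase $q$ with $q_2<q\le q_1$. Stage $(s,\nu)$ exists and ran before phase $q_1$. Hence all candidates of thread $\nu$ with guesses up to $s$ have $r>3e^{-\nu}$. Review $q-1$ is accurate to within $\delta$ for all but a fraction $\delta$ of the agents. So at most a fraction $\delta$ of the agents admit $(s,\nu')$.

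On average, these stages therefore cost $O(\delta t_{q_*})$ calls, plus at most $B(q_*+1)^2$ evaluations of candidates. Since $s_*\le e^\nu$, the first term is $O(\sqrt\kappa\,\nu)$. Since $q_*\le\log_2(s_*\nu)$, admissibility gives $(q_*+1)^2=O(\nu)$, so the second term is also $O(\sqrt\kappa\,\nu)$.

Finally, $\sqrt x/\ln x$ is increasing for $x\ge16$. Hence (9) is $O((\sqrt\kappa+\sqrt\chi)\nu)$, and the total number of calls per agent is $O((\sqrt\kappa+\sqrt\chi)\,\ell)$. □
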